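# Linearization for the Logics of Trees: A Complexity Dichotomy for Finitely Axiomatizable Tense Logics of Branching Time and a Bull–Fine Theorem for Reflexive Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon and Taher decide $\mathsf{GL}$ in $\mathsf{PSPACE}$ by a *linearized* search, which holds one branch of a tree at a time, and they ask which other logics can be decided in this way. We give a general answer. Every finitely axiomatizable normal extension of $\mathsf{Kb}$, the tense logic of transitive frames with a linear past, is decidable in cubic space. If consistent, it is $\mathsf{coNP}$-complete when it excludes some finite binary tree, and $\mathsf{PSPACE}$-complete otherwise. We assume neither Kripke completeness nor the finite model property. The procedure for each logic uses finitely many constants, obtained non-constructively. For reflexive trees and the language without past operators, finite axiomatizability turns out to be automatic. The modal logic of an *arbitrary* non-empty class of reflexive transitive trees, of any cardinality and with clusters allowed, is finitely axiomatizable, has the finite model property, and obeys the same dichotomy. These results extend the theorem of Litak and Wolter, and those of Bull, Fine, and Hemaspaandra, from linear orders to trees.

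## 1 Introduction

Many familiar modal logics are logics of transitive trees. Gödel–Löb logic $\mathsf{GL}$ is the logic of the finite irreflexive ones, and $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{Grz}$, and the logics of bounded branching have similar characterizations [3, 9]. Tree-hypersequent calculi build this shape into their syntax [18]. Lyon and Taher [16] recently showed that search in such a calculus decides $\mathsf{GL}$ in polynomial space. Their method of *linearization* keeps a single branch in memory, and the branches are glued into a counter-model only in the correctness proof. They close by asking how the method can be adapted to other logics.

No method covers all transitive logics, since finitely axiomatizable extensions of $\mathsf{S4}$ can be undecidable [3, Chapter 16]. For *linear* frames, however, there are general theorems. Every normal extension of $\mathsf{S4.3}$ has the finite model property (Bull [2]), is finitely axiomatizable (Fine [7]), and is $\mathsf{coNP}$-complete if consistent (Hemaspaandra [22]). Finitely axiomatizable extensions of $\mathsf{K4.3}$ are decidable (Zakharyaschev and Alekseev [26]). So are the finitely axiomatizable tense logics of linear time (Wolter [25]), and the consistent ones are $\mathsf{coNP}$-complete (Litak and Wolter [15]).

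In this paper, we show that both groups of theorems have counterparts for trees. We work above the tense logic $\mathsf{Kb}$ of branching time [19], because the tree shape can be expressed with past operators. Our contributions are the following.

- First, every finitely axiomatizable normal extension of $\mathsf{Kb}$ is decided by a linearized search in cubic space (Theorem 4.5). This includes logics with no Kripke frames. It also covers every finitely axiomatizable modal logic determined by transitive trees, of which $\mathsf{GL}$ is one.

- Second, we determine the exact complexity of each consistent such logic. It is $\mathsf{coNP}$-complete if it bounds the height of embedded binary trees, and $\mathsf{PSPACE}$-complete otherwise (Theorem 4.6).

- Third, the modal logic of any class of reflexive transitive trees is finitely axiomatizable and is determined by finite trees. More generally, this holds for the past-free fragment of any reflexive extension of $\mathsf{Kb}$ (Theorem 5.5). Thus no class of reflexive trees, however complicated, has a modal logic outside $\mathsf{PSPACE}$.

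- Last, the hypotheses are needed: there are continuum many logics of finite irreflexive trees (Example 5.7).

Besides the results on linear frames, the closest work is Drugush's on superintuitionistic logics of trees [5, 6], which establishes their finite model property. We have not had access to those papers, and we make no priority claim for the superintuitionistic special case of our third result. Zhang [27] applied well-quasi-orders on trees to finite axiomatizability at finite depth. Shapirovsky [20] obtained $\mathsf{PSPACE}$ bounds for logics of sums of frames over Noetherian orders. We use his device of summarizing part of a model by the formulae that fail in it, which is in the spirit of the composition method [21]. We know of no published complexity bound for arbitrary axioms over branching frames.

Two ideas drive the proofs. The first concerns gluing. Arbitrary pieces cannot be glued without violating the axiom of the logic, so we record what each piece can contribute to a refutation of that axiom. By compactness, finitely many valuations witness these contributions across an infinite family of pieces. We can then replace the family by copies of a few of its members. The second idea is a characteristic formula for a finite tree in which the regions describing different subtrees may overlap. The overlap makes the formula satisfiable in canonical models, which need not be trees. Inside a tree, the overlap can always be removed.

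**Outline of Paper.** Section 2 introduces the logics and their semantics. Section 3 proves a gluing lemma and defines a refutation calculus. Section 4 gives the search procedure and the dichotomy. Section 5 treats reflexive trees, and Section 6 concludes.

## 2 Tense Logics of Branching Time

Formulae are generated by the grammar
$$\varphi ::= p \mid \bot \mid \varphi\to\varphi \mid \Box\varphi \mid \blacksquare\varphi .$$
The duals of $\Box$ and $\blacksquare$ are $\Diamond$ and $\blacklozenge$, and $\boxdot\varphi:=\varphi\wedge\Box\varphi$. We write $\mathrm{Sub}(\varphi)$ for the set of subformulae of $\varphi$, $|\varphi|$ for its length, and $[k]$ for $\{1,\dots,k\}$. A formula is *modal* iff it does not contain $\blacksquare$.

A *tense logic* is a normal bimodal logic containing $p\to\Box\blacklozenge p$ and $p\to\blacksquare\Diamond p$. The logic $\mathsf{Kb}$ is the least tense logic containing
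$$\Box p\to\Box\Box p \qquad\text{and}\qquad \blacklozenge p\wedge\blacklozenge q\to\blacklozenge(p\wedge q)\vee\blacklozenge(p\wedge\blacklozenge q)\vee\blacklozenge(q\wedge\blacklozenge p).$$
A *branching-time logic* is a tense logic $L\supseteq\mathsf{Kb}$. It is *finitely axiomatizable* iff it equals $\mathsf{Kb}\oplus\alpha$, the least such logic containing $\alpha$, for some formula $\alpha$. Its *modal fragment* $L_\Box$ is the set of its modal formulae.

Let $R$ be a transitive relation. The words *successor* and *predecessor* refer to $R$. We write $x\le y$, and say that $x$ *sees* $y$ or that $y$ is *above* $x$, iff $x=y$ or $xRy$. Upsets, downsets, and the closures ${\uparrow}X$ and ${\downarrow}X$ refer to $\le$. We let $\Diamond X$ and $\blacklozenge X$ be the sets of points with a successor in $X$ and with a predecessor in $X$, respectively. A *cluster* is a maximal set of points that all see each other.

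**Definition 2.1 (Tree).** A *tree* is a non-empty transitive frame in which any two points have a common lower bound, and any two points with a common upper bound are comparable. A *root* is a point that sees all points.

Trees may be infinite, dense, or rootless, and may contain proper clusters. If there are roots, then either there is exactly one and it is irreflexive, or every root is a predecessor of every point.

**Definition 2.2 (General Tree).** A *general tree* is a tree $T$ with a Boolean algebra of *admissible* subsets closed under $\Diamond$ and $\blacklozenge$. A map into a finite set is *admissible* iff its fibres are. A formula is *valid* in $T$ iff it is true everywhere under all valuations in admissible sets. We call $T$ *compact* iff its admissible sets are the clopen sets of a Stone topology in which $R$ is closed.

An ordinary tree is regarded as a general tree in which all sets are admissible. The formulae valid in a class of general trees form a branching-time logic. In a compact tree, ${\uparrow}$ and ${\downarrow}$ preserve closed sets. The sets ${\downarrow}x$ have the finite intersection property, so every compact tree has a root.

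**Lemma 2.3.** *Every branching-time logic $L$ is the logic of a class of compact trees, called its canonical trees. In these, if $x\not\le y$, then some admissible upset contains $x$ but not $y$. They are reflexive if $\Box p\to p\in L$.*

*Proof.* The canonical general frame of $L$ validates exactly $L$. It is a Stone space with $R$ closed, and it satisfies the frame conditions of the Sahlqvist formulae in $L$ [1, Chapter 5]. So $R$ is transitive, points with a common upper bound are comparable, and $R$ is reflexive if $\Box p\to p\in L$. The sets ${\uparrow}{\downarrow}x$ partition the frame into trees that are topologically closed and closed under successors and predecessors. We take these trees, with the traces of the admissible sets.

If $x\not\le y$, choose $\psi\in x\setminus y$, and choose $\Box\chi\in x$ with $\chi\notin y$. Then $\boxdot(\psi\vee\chi)$ defines the required upset. ∎

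Let $U$ be an upset of a tree. Having a common lower bound in $U$ is an equivalence relation on $U$, because lower bounds of one point are comparable. Its classes, the *components* of $U$, are upsets and are trees. If $U$ and $X$ are admissible, then so is the union of the components of $U$ that meet $X$, since this union is
$${\uparrow}\bigl(U\cap{\downarrow}(U\cap X)\bigr). \tag{1}$$

**Definition 2.4 (Trunk, Limb, Bundle).** A *trunk* of a general tree $T$ is a non-empty admissible downset $Z$. The *limbs* over $Z$ are the components of $T\setminus Z$. The *foot* of a limb $K$ is $Z\cap{\downarrow}K$. A *bundle* is an admissible union of limbs.

**Lemma 2.5.** *The foot of a limb $K$ is a non-empty downset, and each of its points precedes each point of $K$. With the traces of the admissible sets, $K$ is a general tree, and it is compact if $T$ is.*

*Proof.* A common lower bound of a point of $K$ and a point of $Z$ lies in the foot. Let $z\in Z$ and $x,y\in K$ with $z\le x$, and take $u\in K$ below $x$ and $y$. Then $z$ and $u$ are comparable and $u\notin Z$, so $zRu$ and hence $zRy$.

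Inside $K$, the two operators send $X\cap K$ to $\Diamond X\cap K$ and to $\blacklozenge(X\setminus Z)\cap K$, which are traces. In the compact case, $K={\uparrow}({\downarrow}x\setminus Z)$ is closed, and the clopen sets of a closed subspace of a Stone space are the traces of clopen sets. ∎

**Definition 2.6 (Rank).** The *rank* of a tree is the supremum of those $h$ for which there are points $x_s$, indexed by $s\in\{0,1\}^{\le h}$, with $x_s\le x_t$ iff $s\sqsubseteq t$. Here $\sqsubseteq$ is the prefix order. Let
$$\beta_h:=p_\varepsilon\wedge\boxdot\Bigl(\bigwedge_{|s|<h}(p_s\to\Diamond p_{s0}\wedge\Diamond p_{s1})\wedge\bigwedge_{s\not\sqsubseteq t}(p_s\to\boxdot\neg p_t)\Bigr).$$
A logic has *bounded rank* iff it contains $\neg\beta_h$ for some $h$.

**Lemma 2.7.** *The formula $\beta_h$ is satisfiable in an ordinary or canonical tree iff the tree has rank at least $h$.*

*Proof.* If $\beta_h$ holds at $x_\varepsilon$, choose successors $x_{s0}$ and $x_{s1}$ of $x_s$ satisfying $p_{s0}$ and $p_{s1}$, recursively. These points witness the rank.

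Conversely, suppose the points $x_s$ are given. Choose admissible upsets $U_s\ni x_s$ that omit every $x_t$ with $s\not\sqsubseteq t$, and put $Y_t:=U_t\setminus\bigcup_{s\not\sqsubseteq t}U_s$. Let $V(p_t):=Y_t$ if $|t|=h$, and $V(p_t):=Y_t\cap\Diamond V(p_{t0})\cap\Diamond V(p_{t1})$ otherwise. Then $x_t\in V(p_t)$ for all $t$, and $\beta_h$ holds at $x_\varepsilon$. ∎

## 3 A Refutation Calculus

Throughout Sections 3 and 4, we fix a logic $L=\mathsf{Kb}\oplus\alpha$. We describe a point of a model by the formulae that are *false* there, that is, by the consequent of a saturated sequent.

**Definition 3.1 (Labelling).** Let $\Theta$ be a finite set of formulae closed under subformulae, and let $\Delta,B,E\subseteq\Theta$. We say that $\Delta$ *fits* $(B,E)$ iff the following hold for the formulae of $\Theta$:

- $\bot\in\Delta$;
- $\psi\to\chi\in\Delta$ iff $\psi\notin\Delta$ and $\chi\in\Delta$;
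- $\blacksquare\psi\in\Delta$ iff $\psi\in B$;
- $\Box\psi\in\Delta$ iff $\psi\in E$.

For $F\colon T\to2^\Theta$, put $F[X]:=\bigcup_{x\in X}F(x)$. Given $P\subseteq\Theta$, the *past set* of $x$ is $P\cup F[R^{-1}(x)]$, and its *future set* is $F[R(x)]$. An admissible $F$ is a *$\Theta$-labelling with history $P$* iff each $F(x)$ fits the past and future sets of $x$. Its *profile* is $F[T]$.

By induction on formulae, the labellings with empty history are exactly the maps that send each point to the members of $\Theta$ false there under some admissible valuation. The restriction of a labelling to a limb $K$ is a labelling with history $P\cup F[\text{foot of }K]$. By Lemma 2.5, the future sets of trunk points depend on a limb only through its profile.

**Definition 3.2 (Behaviour, Support).** The *behaviour* $\mathrm{beh}(T)$ is the set of pairs $(P,D)$ such that $T$ has a $\mathrm{Sub}(\alpha)$-labelling with history $P$ and profile $D$. Let $Q$ be the finite set of all sets of pairs of subsets of $\mathrm{Sub}(\alpha)$. We call $q\in Q$ *good* iff it contains no pair $(\emptyset,D)$ with $\alpha\in D$.

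A bundle $U$ *supports* $a\in Q$ iff for each $(P,D)\in a$ there is one admissible map on $U$ whose restriction to *every* limb in $U$ is a $\mathrm{Sub}(\alpha)$-labelling with history $P$ and profile $D$.

A general tree validates $L$ iff its behaviour is good. The bundles that support $a$ are closed under sub-bundles and finite disjoint unions, and they support every subset of $a$. For a set $U$, let $A(U)$ be the set of behaviours of the limbs contained in $U$.

**Lemma 3.3.** *In a compact tree, every bundle $U$ is a disjoint union of possibly empty bundles $U_a$, for $a\in A(U)$, such that $U_a$ supports $a$.*

*Proof.* Let $K\subseteq U$ be a limb and let $(P,D)\in\mathrm{beh}(K)$. Extend a witnessing labelling of $K$ to an admissible map $G$ on $T$. Consider the points $x\notin Z$ at which $G(x)$ does not fit
$$\bigl(P\cup G[R^{-1}(x)\setminus Z],\ G[R(x)]\bigr).$$
They form a Boolean combination of $Z$ and the sets $X$, $\Diamond X$, and $\blacklozenge(X\setminus Z)$, where $X$ ranges over the fibres of $G$. By (1), the limbs that contain no such point and have $G$-profile $D$ form a bundle.

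Intersecting these bundles over the finitely many pairs in $\mathrm{beh}(K)$ gives a bundle that contains $K$ and supports $\mathrm{beh}(K)$. By compactness, finitely many such bundles cover $U$. Intersect them with $U$, make them disjoint, and merge those that belong to the same behaviour. ∎

**Lemma 3.4 (Gluing).** *Let $Z$ be a trunk of a general tree $T$, and let the bundles $U_1,\dots,U_k$ partition $T\setminus Z$. Let $K_1,\dots,K_k$ be general trees such that $U_i$ supports $\mathrm{beh}(K_i)$. Form $T'$ by replacing each limb in $U_i$ with a copy of $K_i$, placed above the same foot.*

*Call $X\subseteq T'$ admissible iff $X\cap Z$ is admissible in $T$ and each $U_i$ splits into finitely many bundles, on each of which $X$ selects the same admissible subset of $K_i$ from all copies. Then $T'$ is a general tree, and $\mathrm{beh}(T')\subseteq\mathrm{beh}(T)$.*

*Proof.* Each foot is a non-empty downset of pairwise comparable points, so $T'$ is a tree. Common refinements give closure under the Boolean operations.

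Let $X$ be admissible, and let $W\subseteq T$ be the union of the bundles on which $X$ selects a non-empty set. On $Z$, the set $\Diamond X$ agrees with $\Diamond((X\cap Z)\cup W)$ computed in $T$. On each copy, it is computed inside $K_i$. On $Z$, the set $\blacklozenge X$ agrees with $\blacklozenge(X\cap Z)$. It contains every copy that replaces a limb of the bundle $\blacklozenge(X\cap Z)\setminus Z$, and on the other copies it is computed inside $K_i$. So $\Diamond X$ and $\blacklozenge X$ are admissible.

Now let $G'$ be a $\mathrm{Sub}(\alpha)$-labelling of $T'$ with history $P$ and profile $D$. Split each $U_i$ into finitely many bundles $W$ such that $G'$ is the same on all copies belonging to $W$, and the same labels occur on all their feet. The latter can be arranged using the bundles $\blacklozenge(Z\cap G'^{-1}(\Delta))\setminus Z$. The copies belonging to a non-empty $W$ then share a history $P_W$ and a profile $D_W$, and $(P_W,D_W)\in\mathrm{beh}(K_i)$.

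Since $W$ supports $\mathrm{beh}(K_i)$, some admissible map on $W$ labels each original limb in $W$ with history $P_W$ and profile $D_W$. Combine these maps with the restriction of $G'$ to $Z$. The result is an admissible map on $T$. Trunk points keep their past and future sets, and each limb is labelled with the history given by its foot. So it is a labelling of $T$ with history $P$ and profile $D$. ∎

The search will never store a trunk. It only needs to know whether a trunk with enough room exists.

**Definition 3.5 (Template).** A *kind* is a pair $(A,\sigma)$ with $A\subseteq Q$ and $\sigma\subseteq\{+,-\}$. A *$q$-template* consists of a general tree $T$ with $\mathrm{beh}(T)\subseteq q$, a trunk $Z$, and a partition of $T$ into finitely many non-empty admissible *cells*. Each cell is assigned a kind $(A,\sigma)$ such that:

- **(T1)** If $A=\emptyset$, then the cell is contained in $Z$. Otherwise it is a disjoint union of possibly empty bundles $U_a$, for $a\in A$, where $U_a$ supports $a$.
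- **(T2)** If $+\in\sigma$, then every point of $Z$ has a successor in the cell. If $-\in\sigma$, then every point of $Z$ has a predecessor in the cell.

The template is *pointed* iff $Z$ is a single irreflexive point. Its *count* is the vector giving the number of cells of each kind.

**Lemma 3.6.** *Whether a vector is the count of a $q$-template, or of a pointed $q$-template, can be decided by comparing its entries with finitely many constants that depend only on $\alpha$.*

*Proof.* Merging two cells of the same kind yields a template with the same trunk. Hence, among the vectors with a given set of non-zero coordinates, those that are not counts form an upward closed set. By Dickson's lemma [4], every subset of $\mathbb N^d$ has finitely many minimal elements. There are finitely many sets of coordinates and finitely many $q$. ∎

Now fix an input $\varphi$, and put $\Theta:=\mathrm{Sub}(\varphi)$ and $n:=|\Theta|$.

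**Definition 3.7 (Item, Step, Derivation).** An *item* is a triple $(q,P,D)$ with $q\in Q$ and $P,D\subseteq\Theta$. It is *realizable* iff some general tree $T$ with $\mathrm{beh}(T)\subseteq q$ has a $\Theta$-labelling with history $P$ and profile $D$.

Consider a list of $k\le2n+|Q|+1$ kinds $(A_i,\sigma_i)$, each with a *value* $D_i\subseteq\Theta$. Put
$$B:=P\cup\bigcup_{-\in\sigma_i}D_i,\qquad E:=\bigcup_{+\in\sigma_i}D_i,\qquad P':=P\cup\bigcup_{A_i=\emptyset}D_i .$$
The list is a *step* for $(q,P,D)$ iff:

- **(S1)** $D=\bigcup_{i\in[k]}D_i$;
- **(S2)** $D_i$ fits $(B,E)$ when $A_i=\emptyset$, and $D_i\subseteq E$ when $A_i\neq\emptyset$;
- **(S3)** either the kinds are those of the cells of a pointed $q$-template, or they are those of the cells of a $q$-template and moreover $B=P'$ and $E=D$.

The *premises* of the step are the items $(a,P',D_i)$ with $i\in[k]$ and $a\in A_i$. A *derivation* of an item is a finite tree consisting of a step for that item and a derivation of each premise. Its *height* is the greatest number of steps on a branch.

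**Remark 3.8.** A pointed step refutes a saturated sequent by refuting all of its premises. Read dually, the sequent is established as soon as one premise is, which is the disjunctive branching of [16]. The other steps cross, in a single move, a possibly infinite region in which the past and future sets are constant.

## 4 Complexity-Optimal Search

The procedure explores derivations depth-first, so that only one branch is in memory at any time.

**Algorithm 1:** $\mathtt{refute}(I,d)$, for an item $I$ and $d\in\mathbb N$.

1. If $d=0$, return $\mathtt{false}$.
2. For each step for $I$ in turn, call $\mathtt{refute}(J,d-1)$ on its premises $J$, one at a time. If all these calls return $\mathtt{true}$, return $\mathtt{true}$.
3. Return $\mathtt{false}$.

We say that *the search refutes $\varphi$* iff $\mathtt{refute}((q,\emptyset,D),6n+2)=\mathtt{true}$ for some good $q$ and some $D\ni\varphi$.

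**Theorem 4.1.** *If the search refutes $\varphi$, then $\varphi\notin L$.*

*Proof.* A realization of $(q,\emptyset,D)$, with $q$ good and $\varphi\in D$, is a general tree that validates $L$ and refutes $\varphi$. So it suffices to show that an item is realizable whenever the premises of a step for it are.

Take a template as in (S3), and split each cell $i$ with $A_i\ne\emptyset$ into bundles $U_{i,a}$ as in (T1). Let $K_{i,a}$ realize the premise $(a,P',D_i)$. Then $U_{i,a}$ supports $\mathrm{beh}(K_{i,a})$, and Lemma 3.4 yields $T'$ with $\mathrm{beh}(T')\subseteq q$. Give each copy of $K_{i,a}$ its labelling, and label the points of each trunk cell $i$ with $D_i$. This map is admissible, and its profile is $D$ by (S1).

Suppose the template is pointed. Then it has one trunk cell, no cell is marked $-$, and the trunk cell is not marked $+$. The root has past set $P=B$. It has future set $E$, by (S2). Each copy lies above the root alone, so it requires the history $P'$.

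Suppose instead that $B=P'$ and $E=D$. By (T2) and Lemma 2.5, the past set of each trunk point includes $B$, and its future set includes $E$. The reverse inclusions hold because all trunk labels are subsets of $P'$ and all labels are subsets of $D$. The history required of a copy includes the past set of a point of its foot and is included in $P'$, so it equals $P'$.

In both cases the copies are labelled with the correct history, and the trunk labels fit by (S2). ∎

For the converse, we decompose a canonical counter-model. A *model* is a compact tree $T$ with a $\Theta$-labelling $F$, of history $P$ and profile $D$. Its *item* is $(\mathrm{beh}(T),P,D)$. By Lemma 2.5, the limbs of a model are again models.

**Definition 4.2 (Block, Uniform).** Let $Z$ be a trunk of a model. Partition $Z$ according to labels, and partition $T\setminus Z$ by grouping together the limbs of equal profile. The resulting sets are the *blocks* over $Z$. They are admissible by (1).

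A block is *future* iff every point of $Z$ has a successor in it, and *past* iff every point of $Z$ has a predecessor in it. The trunk $Z$ is *uniform* iff it is a single irreflexive point or the following both hold:

- **(U1)** $D=\bigcup\{F[X]\mid X\text{ is a future block}\}$;
- **(U2)** $F[Z]\subseteq P\cup\bigcup\{F[X]\mid X\text{ is a past block}\}$.

**Lemma 4.3.** *If $Z$ is a uniform trunk of a model, then there is a step for the item of the model whose premises are items of limbs over $Z$.*

*Proof.* Choose at most $n$ future blocks $X$ whose sets $F[X]$ have the same union as those of all future blocks. Choose at most $n$ past blocks in the same way. We form cells as follows.

- Each chosen block $X$ is a cell with value $F[X]$ and kind $(A(X),\sigma)$, where $\sigma$ records whether $X$ is future and whether it is past.
- The remaining points of $Z$, if any, form a cell of kind $(\emptyset,\emptyset)$. Its value is the label of any one of them.
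- The remaining limbs form a bundle $U$, which we split by Lemma 3.3. Each non-empty $U_a$ is a cell of kind $(\{a\},\emptyset)$. Its value is the profile of some limb in $U$ with behaviour $a$.

By Lemma 3.3, this is a $\mathrm{beh}(T)$-template, and it has at most $2n+|Q|+1$ cells. Let $B$, $E$, and $P'$ be as in Definition 3.7.

If $Z$ is a single irreflexive point $z$, then the future blocks are exactly the blocks outside $Z$. So $z$ has past set $B=P$ and future set $E$, and $D=F(z)\cup E$. Every limb has history $P'=P\cup F(z)$ and a profile included in $E$.

Otherwise, (U1) gives $E=D$, and (U2) gives $B\subseteq P'\subseteq P\cup F[Z]\subseteq B$. So every point of $Z$ has past set $B$ and future set $E$, and every limb has history $P'$.

In both cases (S1)–(S3) hold. For each cell $i$ and each $a\in A_i$, some limb has behaviour $a$ and profile $D_i$. Hence every premise is the item of a limb. ∎

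A *decomposition* of a model consists of a uniform trunk, a step given by Lemma 4.3, and, for each distinct premise, one limb with that item together with a decomposition of that limb. A decomposition of finite height yields a derivation of the same height.

**Theorem 4.4.** *Every model has a decomposition of height at most $6n+2$. Consequently, if $\varphi\notin L$, then the search refutes $\varphi$.*

*Proof.* Let $C$ be the set of roots, and put $P^*:=P\cup F[C]$. Define the *weight* of the model by
$$w:=|D|+(n-|P|)+(n-|P^*|)\le3n .$$
Every foot contains $C$, so the history of every limb includes $P^*$. Hence none of the three summands increases when we pass to a limb. We show by induction on $w$ that there is a decomposition of height at most $2w+2$.

*Case 1: the root is irreflexive and $P^*\neq P$.* Then $C=T\setminus\blacklozenge T$ is a uniform trunk. Its limbs have history $P^*$ and thus smaller weight, so the induction hypothesis applies.

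*Case 2: the roots are reflexive or $P^*=P$.* Put
$$Z:=\{x\mid F[{\uparrow}x]=D\text{ and }F[{\downarrow}x]\subseteq P^*\}.$$
This is an admissible downset containing $C$. We record two facts.

(a) *Every limb $K$ over $Z$ has weight less than $w$.* Let $x$ be a root of $K$. If $F[{\uparrow}x]\ne D$, then $K$ has a smaller profile. Otherwise, some $y\le x$ has $F(y)\not\subseteq P^*$. Then $y\notin Z$, so $y$ is a root of $K$, and the third summand decreases.

(b) *Every trunk $Z'\subseteq Z$ of $T$ satisfies* (U2). We have $F[Z']\subseteq P^*$, which settles the case $P^*=P$. Otherwise, each root is a predecessor of every point, so its block is past.

For $z\in Z$, let $\mathrm{view}(z)$ be the set of blocks over $Z$ that contain a successor of $z$. This map is admissible, has finite range, and can only shrink along $\le$. Put
$$H:=\{z\in Z\mid \mathrm{view}(y)=\mathrm{view}(z)\text{ for all }y\in Z\cap{\uparrow}z\}.$$
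Then $H$ is admissible and upward closed in $Z$, and every point of $Z$ sees a point of $H$.

(c) *Let $K$ be $T$ if $H=Z$, and otherwise let $K$ be any limb over $Z\setminus H$ that meets $Z$. Then $K$ has a decomposition of height at most $2w+1$.*

To see this, note that $K\cap Z$ is a trunk of $K$ contained in $H$. Its limbs are limbs of $T$ over $Z$, and its blocks are the non-empty traces of the blocks over $Z$. By (a) and the induction hypothesis, it suffices to show that this trunk is uniform.

Let $r$ be a root of $K$. Then $r\in H$, so $\mathrm{view}$ is constant on $K\cap Z$. If $r$ has no successor in $Z$, then $K\cap Z$ is a single irreflexive point. Otherwise, take $y\in Z$ with $rRy$. Every block that meets ${\uparrow}y$ belongs to $\mathrm{view}(r)$, so its trace is a future block. As $F[{\uparrow}y]=D$, condition (U1) holds. If $K=T$, then (U2) holds by (b). If $K\ne T$, it holds because the history of $K$ includes $P^*\supseteq F[Z]$. This proves (c).

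If $H=Z$, we are done. Otherwise, $Z\setminus H$ is a trunk, and it satisfies (U2) by (b). Each of its points has a successor in $H$, and that successor lies in a limb of profile $D$. So the limbs of profile $D$ form a future block, and (U1) holds. A limb over $Z\setminus H$ either meets $Z$ and is covered by (c), or is a limb over $Z$ and is covered by (a). This gives height at most $2w+2$ and completes the induction.

Finally, let $\varphi\notin L$. By Lemma 2.3, some canonical tree carries a model with empty history whose profile contains $\varphi$. Its behaviour is good, so the search refutes $\varphi$. ∎

**Theorem 4.5.** *For each finitely axiomatizable branching-time logic $L$, whether $\varphi\in L$ is decidable in deterministic space $\mathcal O(|\varphi|^3)$.*

*Proof.* By Theorems 4.1 and 4.4, $\varphi\in L$ iff the search does not refute $\varphi$. The set $Q$ is fixed, so a step occupies $\mathcal O(n^2)$ bits. By Lemma 3.6, candidate steps can be enumerated and checked in space $\mathcal O(|\varphi|^2)$. The recursion has depth $\mathcal O(n)$, and $n\le|\varphi|$. ∎

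**Theorem 4.6.** *Let $L$ be a consistent finitely axiomatizable branching-time logic. If $L$ has bounded rank, then $L$ and $L_\Box$ are $\mathsf{coNP}$-complete. Otherwise, both are $\mathsf{PSPACE}$-complete.*

*Proof.* Suppose $\neg\beta_h\in L$. By Lemma 2.7, the canonical trees have rank less than $h$. For $\varphi\notin L$, consider the decomposition from Theorem 4.4. Its height is at most $d:=6n+2$, and each node has at most $b:=|Q|(2n+|Q|+1)$ children, which are distinct limbs of that node.

Two distinct limbs of rank $j$, together with a root, witness rank $j+1$. So at most one child has the rank of its parent, and the others have smaller rank. A node is therefore determined by its depth, the fewer than $h$ places where the rank drops on its branch, and the children chosen at those places. Hence there are at most $d(db+1)^h$ nodes. A derivation of this size can be guessed and checked in polynomial time, so $L$ is in $\mathsf{coNP}$ by Theorem 4.1. Hardness holds because the box-free members of a consistent logic are the classical tautologies.

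Suppose now that $L$ contains no $\neg\beta_h$. We adapt Ladner's reduction [14]. Given a quantified Boolean formula $\mathsf Q_1v_1\cdots\mathsf Q_mv_m\,\theta$, let $\lambda:=\ell_0\wedge\boxdot\kappa$, where $\kappa$ is the conjunction of the following formulae:

- $\ell_{i-1}\to\Diamond(\ell_i\wedge v_i)\circ_i\Diamond(\ell_i\wedge\neg v_i)$ for $i\in[m]$, where $\circ_i$ is $\wedge$ if $\mathsf Q_i=\forall$ and $\vee$ otherwise;
- $\ell_{i-1}\wedge e\to\Box(\ell_i\to e)$ for $1\le j<i\le m$ and $e\in\{v_j,\neg v_j\}$;
- $\ell_m\to\theta$.

Suppose $\lambda$ holds at a point $x$ of a transitive model. By downward induction on $i$, the values of $v_1,\dots,v_i$ at any $\ell_i$-point above $x$ make the remaining quantified formula true. So the input is true.

Conversely, let $W\subseteq\{0,1\}^{\le m}$ be the tree of a winning strategy. Substitute $\bigvee\{p_s\mid s\in W,\ |s|=i\}$ for $\ell_i$, and $\bigvee\{p_s\mid |s|\ge j,\ s_j=1\}$ for $v_j$. Above a point satisfying $\beta_m$, the $p_s$ are pairwise disjoint, and a $p_s$-point sees a $p_t$-point only if $s\sqsubseteq t$. So this instance of $\lambda$ holds wherever $\beta_m$ does. Since $\neg\beta_m\notin L$, we obtain $\neg\lambda\notin L$.

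Thus the input is false iff the modal formula $\neg\lambda$ belongs to $L$. The upper bound is Theorem 4.5. ∎

**Corollary 4.7.** *Let $M$ be the modal logic of a non-empty class of trees. If $M$ is finitely axiomatizable, then it is $\mathsf{coNP}$-complete when the ranks in the class have a finite bound, and $\mathsf{PSPACE}$-complete otherwise.*

*Proof.* Let $\alpha$ axiomatize $M$. The class validates $\mathsf{Kb}\oplus\alpha$, so $(\mathsf{Kb}\oplus\alpha)_\Box=M$. Apply Theorem 4.6 and Lemma 2.7. ∎

The finite irreflexive trees give the $\mathsf{PSPACE}$ bound for $\mathsf{GL}$. Tense logics of linear time contain $\neg\beta_1$, so Theorem 4.6 includes the theorem of Litak and Wolter.

## 5 Reflexive Trees

We now show that, for reflexive trees, the finite axiomatizability assumed in Corollary 4.7 always holds. In this section formulae are modal, and frames are reflexive and transitive unless stated otherwise. Recall that a map $g$ is a *p-morphism* iff $g({\uparrow}x)={\uparrow}g(x)$ for all $x$.

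We write a finite tree as $S=c\langle S_1,\dots,S_k\rangle$, where $c\ge1$ is the number of roots and the $S_i$ are the limbs over the root cluster. Let $m(S)$ be the least size of a maximal cluster of $S$. Thus $m(S)=c$ if $k=0$, and $m(S)=\min_i m(S_i)$ otherwise.

A formula $u$ is *persistent* iff $u\to\Box u\in\mathsf{S4}$. A sequence of formulae is *exclusive* iff its members are pairwise inconsistent in $\mathsf{S4}$. A *palette* is an infinite exclusive sequence $\rho_1,\rho_2,\dots$, and for a given palette we put $\mathrm{Rich}_m:=\bigwedge_{j\in[m]}\Diamond\rho_j$. The following formulae are relatives of the Jankov–Fine formulae (see [3]) and of the axioms of Gabbay and de Jongh [9].

**Definition 5.1 (Description).** Fix a palette, and let $S=c\langle S_1,\dots,S_k\rangle$. If $k=0$, the only *$S$-description* is $\Box\mathrm{Rich}_c$. If $k\ge1$, an *$S$-description* is a formula
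$$\zeta\ \wedge\ \Box\bigwedge_{i\in[k]}\bigl(u_i\to\mathrm{Rich}_{m(S_i)}\bigr)\ \wedge\ \Box\Bigl(\zeta\to\bigwedge_{j\in[c]}\Diamond(\zeta\wedge\gamma_j)\wedge\bigwedge_{i\in[k]}\Diamond(\hat u_i\wedge\Diamond\delta_i)\Bigr).$$
Here the $u_i$ are persistent, the $\gamma_j$ are exclusive, each $\delta_i$ is an $S_i$-description, and
$$\zeta:=\bigwedge_{i\in[k]}\neg u_i,\qquad \hat u_i:=u_i\wedge\bigwedge_{l\ne i}\neg u_l .$$
A normal logic $M\supseteq\mathsf{S4}$ *admits* $S$ iff some $S$-description, over some palette, is $M$-consistent.

Let $\chi_S$ be the description built from distinct atoms, using $\Box p$ for each persistent formula and $p_1,\ p_2\wedge\neg p_1,\ \dots$ for each exclusive sequence. Every $S$-description is $\mathsf{S4}$-equivalent to a substitution instance of $\chi_S$. Hence $M$ admits $S$ iff $\neg\chi_S\notin M$.

Every $S$-description $\delta$ also satisfies
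$$\delta\to\Box\mathrm{Rich}_{m(S)}\in\mathsf{S4}. \tag{2}$$
Indeed, if $k\ge1$, then every point above a $\delta$-point sees a point satisfying some $u_i$.

**Lemma 5.2.** *If an $S$-description $\delta$ is satisfiable in a reflexive general tree $T$, then every modal formula valid in $T$ is valid in $S$.*

*Proof.* Fix an admissible valuation, and identify formulae with their truth sets. We prove the following claim by induction on $S$.

> If $\delta$ is an $S$-description and $U\subseteq\mathrm{Rich}_{m(S)}$ is an admissible upset, then there is an admissible p-morphism $g\colon U\to S$ that maps $U\cap\delta$ to roots.

By (2), the claim applies to $U={\uparrow}\delta$. If $\delta$ is non-empty, then $g$ is onto. Any refuting valuation on $S$ then pulls back to an admissible refuting valuation on $T$, and the lemma follows.

Fix a maximal cluster of $S$ of size $m(S)$. The *default map* sends $\rho_j$ to the $j$-th point of this cluster, for $j\in[m(S)]$, and sends all other points to its first point. It is an admissible p-morphism on every admissible upset contained in $\mathrm{Rich}_{m(S)}$. This settles the case $k=0$.

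Let $k\ge1$, and put $V:={\uparrow}(U\cap\delta)$ and $Z:=V\cap\zeta$. The upset $V\setminus Z$ is covered by the $u_i$. Each of its components is contained in some $u_i$. Otherwise, we could pick in the component a point outside each $u_i$, and a common lower bound of these points in the component would lie in no $u_i$.

Let $V_i$ be the union of the components for which $i$ is the least such index. By (1), $V_i$ is an admissible upset, and $V_i\subseteq\mathrm{Rich}_{m(S_i)}$.

The set $Y:=U\setminus(V\cup{\downarrow}Z)$ is also an admissible upset. A point of $Y$ cannot see a point of ${\downarrow}Z$. If it saw a point of $V$, then it would be comparable with a point of $U\cap\delta\subseteq Z$, and so would lie in $V\cup{\downarrow}Z$.

Define $g$ as follows:

- on $V_i$, use the map into $S_i$ given by the induction hypothesis for $\delta_i$;
- on $Y$, use the default map;
- send $Z\cap\gamma_j$ to the $j$-th root, and all remaining points to the first root.

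The p-morphism condition holds on the upsets $V_i$ and $Y$. Every other point is sent to a root and sees some $z\in Z$, so it remains to show that $g({\uparrow}z)=S$. The point $z$ sees a point of each $Z\cap\gamma_j$. For each $i$, it also sees a point of $\hat u_i\wedge\Diamond\delta_i$. The component of that point is contained in no $u_l$ with $l\ne i$, so it lies in $V_i$. Thus $z$ sees a point of $V_i\cap\delta_i$. That point is sent to a root of $S_i$, and so $g({\uparrow}z)\supseteq S_i$. ∎

The next lemma is a selective filtration in the manner of [8, 9]. Its model need not be a tree.

**Lemma 5.3.** *If $\varphi$ is false somewhere in a reflexive transitive Kripke model, then there is a finite reflexive tree $S$ refuting $\varphi$ such that some $S$-description is true somewhere in that model.*

*Proof.* Let $F(x)$ be the set of subformulae of $\varphi$ false at $x$, and put $\Lambda(x):=\{F(y)\mid y\ge x\}$. Call $x$ *final* iff $\Lambda$ is constant on ${\uparrow}x$. Every point sees a final point, so we may define
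$$\mu(x):=\min\{|\Lambda(y)|\mid y\ge x\text{ and }y\text{ is final}\}.$$
The *grade* of $x$ is $(\Lambda(x),\mu(x))$. We order the finitely many grades by letting $(\Lambda',\mu')\le(\Lambda,\mu)$ iff $\Lambda'\subseteq\Lambda$ and $\mu'\ge\mu$. Grades can only decrease as we move upward. All these notions are defined by modal formulae, uniformly in all reflexive transitive models.

Fix a linear order on the subsets of $\mathrm{Sub}(\varphi)$. Let $\rho_j$ express that $x$ is final and $F(x)$ is the $j$-th member of $\Lambda(x)$. This is a palette, and every $x$ satisfies $\mathrm{Rich}_{\mu(x)}$.

By induction on the grade $\pi=(\Lambda,\mu)$, we construct a finite set $\mathcal D_\pi$ of pairs $(S,\delta)$ with the following properties.

- (i) $\delta$ is an $S$-description, $m(S)\le\mu$, and $S$ has a $\mathrm{Sub}(\varphi)$-labelling whose set of labels is $\Lambda$.
- (ii) Every point of grade $\pi$ sees a point of grade $\pi$ that satisfies $\delta$, for some $(S,\delta)\in\mathcal D_\pi$.

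Applying this to the grade of a point where $\varphi$ is false proves the lemma.

For $z$ of grade $\pi$, let $\mathrm{view}(z)$ consist of:

- the labels $F(y)$ of the points $y\ge z$ of grade $\pi$;
- the triples $(\pi',S,\delta)$ such that $\pi'<\pi$, $(S,\delta)\in\mathcal D_{\pi'}$, and $\delta$ holds at some $y\ge z$ of grade $\pi'$.

There are finitely many views, and views shrink as we move upward. So every point of grade $\pi$ sees a point $z$ of grade $\pi$ such that all points of grade $\pi$ above $z$ have the same view. For each such $z$, we construct a pair that satisfies (i), depends only on $\mathrm{view}(z)$, and whose description holds at $z$. These pairs form $\mathcal D_\pi$. By (ii) for smaller grades, every smaller grade occurring above $z$ appears in a triple of $\mathrm{view}(z)$.

*Suppose the view contains no triple.* Then $z$ is final and $\mu=|\Lambda|$. Take the cluster of size $\mu$, labelled by the members of $\Lambda$, with the description $\Box\mathrm{Rich}_\mu$.

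*Suppose the view contains a triple.* Let $\pi_i=(\Lambda_i,\mu_i)$, for $i\in[k]$, be the maximal grades that appear in its triples, and choose a triple $(\pi_i,S_i,\delta_i)$ for each. Let $\Delta_1,\dots,\Delta_c$ be the labels in the view, and put $S:=c\langle S_1,\dots,S_k\rangle$. Let $u_i$ express that the grade is at most $\pi_i$, and let $\gamma_j$ express that the label is $\Delta_j$.

The resulting description holds at $z$. Indeed, above $z$ the formula $\zeta$ holds exactly at the points of grade $\pi$. Every $u_i$-point satisfies $\mathrm{Rich}_{\mu_i}$, and $m(S_i)\le\mu_i$. Every $\zeta$-point above $z$ has the view of $z$. It therefore sees a point of each $\zeta\wedge\gamma_j$, and for each $i$ a $\delta_i$-point of grade $\pi_i$. The latter point satisfies $\hat u_i$, because the $\pi_i$ are pairwise incomparable.

To check that $m(S)\le\mu$, take a final $y\ge z$ with $|\Lambda(y)|=\mu$. The grade is constant on ${\uparrow}y$, whereas every point of grade $\pi$ above $z$ sees a smaller grade. So the grade of $y$ is at most some $\pi_i$, and
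$$m(S)\le m(S_i)\le\mu_i\le\mu(y)=\mu .$$

Finally, label the roots of $S$ with $\Delta_1,\dots,\Delta_c$, and label each $S_i$ as in (i). The set of labels is $\{\Delta_1,\dots,\Delta_c\}\cup\bigcup_i\Lambda_i=\Lambda$. So the roots have future set $\bigcup\Lambda$, as do the points of grade $\pi$, and their labels fit. ∎

Write $S\preceq S'$ iff for every $S'$-description $\delta'$ there is an $S$-description $\delta$ over the same palette with $\delta'\to\Diamond\delta\in\mathsf{S4}$. This is a quasi-order, and each limb $S'_i$ of $S'$ satisfies $S'_i\preceq S'$. If $S\preceq S'$, then any logic that admits $S'$ admits $S$.

Recall that an infinite sequence $x_1,x_2,\dots$ in a quasi-order is *bad* iff there are no $i<j$ with $x_i\preceq x_j$. A *well-quasi-order* (wqo) is a quasi-order with no bad sequence. Finite products of wqos are wqos. By Higman's lemma [10], the finite sequences over a wqo form a wqo under subsequence embedding.

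**Lemma 5.4.** *The relation $\preceq$ is a wqo on finite reflexive trees.*

*Proof.* Let $S=c\langle S_1,\dots,S_k\rangle$ and $S'=c'\langle S'_1,\dots,S'_{k'}\rangle$. We first show that $S\preceq S'$ holds whenever $c\le c'$, $m(S)\le m(S')$, and there is an injection $\iota\colon[k]\to[k']$ with
$$S_i\preceq S'_{\iota(i)}\quad\text{and}\quad m(S_i)\le m(S'_{\iota(i)})\qquad\text{for all }i\in[k].$$

If $k=0$, this follows from (2). Otherwise, let an $S'$-description be built from $u'_l$, $\gamma'_j$, and $\delta'_l$. Choose $i_0$ with $m(S_{i_0})=m(S)$. Put $u_i:=u'_{\iota(i)}$ for $i\ne i_0$, and
$$u_{i_0}:=u'_{\iota(i_0)}\vee\bigvee_{l\notin\iota([k])}u'_l .$$
Put $\gamma_j:=\gamma'_j$ for $j\in[c]$, and choose $S_i$-descriptions $\delta_i$ with $\delta'_{\iota(i)}\to\Diamond\delta_i\in\mathsf{S4}$. Then $\zeta$ is equivalent to $\zeta'$, and $\hat u'_{\iota(i)}\wedge\Diamond\delta'_{\iota(i)}$ implies $\hat u_i\wedge\Diamond\delta_i$. The richness conditions are preserved, since $m(S'_l)\ge m(S')\ge m(S_{i_0})$ for all $l$. So the given description implies the new one.

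We now use the minimal bad sequence argument from Nash-Williams' proof [17] of Kruskal's theorem [13]. Suppose there is a bad sequence. Choose one, $S^1,S^2,\dots$, in which each $S^j$ has least size given the earlier terms. Let $\mathcal S$ be the set of all limbs of its terms.

The set $\mathcal S$ is a wqo. Otherwise, since each term has finitely many limbs, there is a bad sequence $K^1,K^2,\dots$ with $K^j$ a limb of $S^{n_j}$ and $n_1<n_2<\cdots$. As $K^j\preceq S^{n_j}$, the sequence $S^1,\dots,S^{n_1-1},K^1,K^2,\dots$ is bad. This contradicts the choice of $S^{n_1}$.

Hence $\mathcal S$ is also a wqo under the relation "$K\preceq K'$ and $m(K)\le m(K')$". Apply Higman's lemma to the lists of limbs, and take the product with $\mathbb N^2$ for the parameters $c$ and $m$. This gives $i<j$ such that $S^i$ and $S^j$ satisfy the condition of the first paragraph. So $S^i\preceq S^j$, a contradiction. ∎

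**Theorem 5.5.** *Let $M=L_\Box$, where $L$ is any branching-time logic containing $\Box p\to p$. In particular, $M$ may be the modal logic of any class of reflexive trees. Then:*

1. *$M$ is the modal logic of a class of finite reflexive trees;*
2. *$M=\mathsf{S4}\oplus\neg\chi_{S_1}\oplus\dots\oplus\neg\chi_{S_r}$ for finitely many finite trees $S_1,\dots,S_r$;*
3. *if $M$ is consistent, then it is $\mathsf{coNP}$-complete when it has bounded rank, and $\mathsf{PSPACE}$-complete otherwise.*

*Proof.* By Lemmas 2.3 and 5.2, every tree admitted by $M$ validates $M$. By Lemma 5.3 applied to canonical models, any normal logic $M'\supseteq\mathsf{S4}$ with $\varphi\notin M'$ admits a tree that refutes $\varphi$. Taking $M'=M$ gives the first claim.

Let $\mathcal X$ be the set of finite trees that $M$ does not admit. By Lemma 5.4, there are $S_1,\dots,S_r\in\mathcal X$ such that each $S\in\mathcal X$ satisfies $S_i\preceq S$ for some $i$. Let $M'$ be $\mathsf{S4}$ extended with the axioms $\neg\chi_{S_i}$, so that $M'\subseteq M$.

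Suppose $\varphi\notin M'$. Then $M'$ admits a tree $S$ that refutes $\varphi$. If $S\in\mathcal X$, then $M'$ admits some $S_i$, which is impossible. So $M$ admits $S$. Hence $S$ validates $M$, and $\varphi\notin M$. This proves the second claim.

Finally, let $\alpha$ axiomatize $M$. Then $M\subseteq\mathsf{Kb}\oplus\alpha\subseteq L$, so $M=(\mathsf{Kb}\oplus\alpha)_\Box$. The third claim follows from Theorem 4.6. ∎

Normal extensions of $\mathsf{S4.3}$ are Kripke complete, and their rooted frames are trees of rank $0$. They are therefore among the logics covered by Theorem 5.5.

**Corollary 5.6.**

1. *There are only countably many modal logics of classes of reflexive trees. They are closed under arbitrary joins and contain no infinite strictly ascending chain.*
2. *Given modal formulae $\alpha$ and $\varphi$, it is decidable whether $\varphi$ is valid in every reflexive tree that validates $\alpha$.*
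3. *The superintuitionistic logic of any class of partially ordered trees is finitely axiomatizable and belongs to $\mathsf{PSPACE}$.*

*Proof.* For the first claim, countability follows from finite axiomatizability. A formula outside a join is refuted by a tree that the join admits. Each summand admits that tree, and so is valid in it. Hence the join is a logic of reflexive trees. It is therefore finitely axiomatizable, which rules out infinite ascending chains.

For the second claim, by Theorem 5.5 it suffices to consider finite trees. Validity is expressible in monadic second-order logic, and clusters can be coded as marked chains. The monadic second-order theory of finite labelled trees is decidable [23].

For the third claim, let $M$ be the modal logic of the class. The Gödel translation reduces the superintuitionistic logic to $M$. The Blok–Esakia isomorphism, between the lattices of superintuitionistic logics and of normal extensions of $\mathsf{Grz}$, sends that logic to $M\oplus\mathsf{Grz}$ [3, Section 9.6]. In both lattices the finitely axiomatizable logics are the compact elements, so the isomorphism preserves them. ∎

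**Example 5.7.** Reflexivity cannot be dropped from Theorem 5.5, and finite axiomatizability cannot be dropped from Theorem 4.5. For $n\ge1$, let $T_n$ be the irreflexive tree consisting of a root below two incomparable chains of $n$ points each. Put
$$\theta_n:=\Box^{n+1}\bot\wedge\Diamond(p\wedge\Diamond^{n-1}\top)\wedge\Diamond(\neg p\wedge\Diamond^{n-1}\top).$$
Let the height of a point be the length of the longest $R$-path starting there. A point satisfying $\theta_n$ has height $n$ and two distinct successors of height $n-1$. So $\theta_n$ is satisfiable in $T_m$ iff $m=n$. The classes $\{T_n\mid n\in I\}$ therefore have pairwise distinct logics, all extending $\mathsf{GL}$. All but countably many of them are undecidable and not finitely axiomatizable.

## 6 Concluding Remarks

We have shown that linearized search decides every finitely axiomatizable tense logic of branching time in polynomial space, and that rank determines the exact complexity of the consistent ones. For $\mathsf{GL}$, the search of [16] is bounded by the diagonal formula. In general, the bound comes from the monotonicity of past and future sets along a branch, while the axiom enters only through a finite table. For modal logics of reflexive trees, finite axiomatizability, the finite model property, and the $\mathsf{PSPACE}$ bound hold with no assumption on the class.

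Two questions remain. First, Lemma 3.6 is non-constructive: we obtain an algorithm for each $\alpha$, but we have not shown how to compute it from $\alpha$. Is the relation $\varphi\in\mathsf{Kb}\oplus\alpha$ decidable with both formulae as input? Corollary 5.6 gives a uniform procedure only for modal formulae over reflexive trees. A positive answer would contrast with the many undecidable properties of transitive tense logics in general [12]. Second, our calculus is analytic, but it derives refutations and its rules are not schematic. It would be interesting to know which of these logics have cut-free linear nested calculi with finitely many rule schemata. The logics of bounded branching [9, 11] are a natural first case.

## References

[1] P. Blackburn, M. de Rijke & Y. Venema (2001): *Modal Logic*. Cambridge University Press.

[2] R. A. Bull (1966): *That all normal extensions of S4.3 have the finite model property*. Zeitschrift für mathematische Logik und Grundlagen der Mathematik 12, pp. 341–344.

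[3] A. Chagrov & M. Zakharyaschev (1997): *Modal Logic*. Oxford University Press.

[4] L. E. Dickson (1913): *Finiteness of the odd perfect and primitive abundant numbers with n distinct prime factors*. American Journal of Mathematics 35, pp. 413–422.

[5] Ya. M. Drugush (1982): *Forest superintuitionistic logics*. Doklady Akademii Nauk SSSR 262(3), pp. 523–526. In Russian.

[6] Ya. M. Drugush (1984): *Finite approximability of forest superintuitionistic logics*. Matematicheskie Zametki 36. In Russian.

[7] K. Fine (1971): *The logics containing S4.3*. Zeitschrift für mathematische Logik und Grundlagen der Mathematik 17, pp. 371–376.

[8] K. Fine (1985): *Logics containing K4. Part II*. Journal of Symbolic Logic 50, pp. 619–651.

[9] D. M. Gabbay & D. H. J. de Jongh (1974): *A sequence of decidable finitely axiomatizable intermediate logics with the disjunction property*. Journal of Symbolic Logic 39, pp. 67–78.

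[10] G. Higman (1952): *Ordering by divisibility in abstract algebras*. Proceedings of the London Mathematical Society (3) 2, pp. 326–336.

[11] E. Jeřábek (2020): *On the proof complexity of logics of bounded branching*. arXiv:2004.11282.

[12] Q. Chen & T. Takahashi (2026): *Most Properties are Undecidable for Transitive Tense Logics*. arXiv:2606.31863.

[13] J. B. Kruskal (1960): *Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture*. Transactions of the American Mathematical Society 95, pp. 210–225.

[14] R. E. Ladner (1977): *The computational complexity of provability in systems of modal propositional logic*. SIAM Journal on Computing 6, pp. 467–480.

[15] T. Litak & F. Wolter (2005): *All finitely axiomatizable tense logics of linear time flows are coNP-complete*. Studia Logica 81, pp. 153–165.

[16] T. S. Lyon & O. Taher (2026): *Optimizing Proof-Search via Linearization for Gödel-Löb Logic with Tree-Hypersequents*. arXiv:2606.03484.

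[17] C. St. J. A. Nash-Williams (1963): *On well-quasi-ordering finite trees*. Proceedings of the Cambridge Philosophical Society 59, pp. 833–835.

[18] F. Poggiolesi (2009): *A purely syntactic and cut-free sequent calculus for the modal logic of provability*. Review of Symbolic Logic 2, pp. 593–611.

[19] N. Rescher & A. Urquhart (1971): *Temporal Logic*. Springer.

[20] I. Shapirovsky (2022): *Satisfiability problems on sums of Kripke frames*. ACM Transactions on Computational Logic 23(3).

[21] S. Shelah (1975): *The monadic theory of order*. Annals of Mathematics 102, pp. 379–419.

[22] E. Spaan (Hemaspaandra) (1993): *Complexity of Modal Logics*. Ph.D. thesis, University of Amsterdam.

[23] J. W. Thatcher & J. B. Wright (1968): *Generalized finite automata theory with an application to a decision problem of second-order logic*. Mathematical Systems Theory 2, pp. 57–81. See also [24].

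[24] J. Doner (1970): *Tree acceptors and some of their applications*. Journal of Computer and System Sciences 4, pp. 406–451.

[25] F. Wolter (1996): *Tense logic without tense operators*. Mathematical Logic Quarterly 42, pp. 145–171.

[26] M. Zakharyaschev & A. Alekseev (1995): *All finitely axiomatizable normal extensions of K4.3 are decidable*. Mathematical Logic Quarterly 41, pp. 15–23.

[27] Y. Zhang (2018): *Finite axiomatizability of transitive logics of finite depth and of finite weak width*. Preprint.
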